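# On the Limits of the Recursive Saddle Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner and Pavoni (2004) gave two examples in which the recursive saddle point method of Marcet and Marimon returns the right value together with wrong solutions. We determine when this happens in discounted problems with participation constraints whose payoff sets are compact and whose value function solves the saddle point functional equation. No concavity is needed. The method is correct for all strictly positive initial welfare weights if and only if, after each positive multiplier, next period's value function is differentiable in the weight of the party concerned.

We then show that the examples are the rule. Suppose that payoffs are linear or actions are finite in number, that the state is a finite exogenous Markov chain in which every state can repeat, and that an interiority condition holds. For any number of parties, the method is then correct for all strictly positive weights only if every first-best plan satisfies all constraints strictly. With two parties it fails from every initial condition at which the constraints lower the value. An example shows that this last statement does not extend to three parties.

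*Keywords:* Recursive saddle point, recursive contracts, participation constraints.
*JEL code:* C61, C63.

## 1 Introduction

The recursive saddle point method of Marcet and Marimon (1999, 2019) (henceforth MM) handles forward-looking constraints by adding past Lagrange multipliers to the welfare weights and using these weights as state variables. Messner and Pavoni (2004) (henceforth MP) showed that it can go wrong. In a deterministic linear problem with a principal and one agent, and in a nonconcave variant, the method generates wrong plans alongside the optimal ones. MP trace this to weights which support several continuation payoffs, and they suggest that the method can be trusted only under strict concavity.

Later work has taken two directions. The first provides sufficient conditions. Messner, Pavoni and Sleet (2012), Pavoni, Sleet and Messner (2018), MM (2019) and Marimon and Werner (2021) obtain optimality from strict concavity, from differentiability of the value function in the weights, or from a consistency condition linking the choices of consecutive periods. The second changes the method or the problem, as in Cole and Kubler (2012), Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025). On the negative side the literature consists, to our knowledge, of examples. It does not say which problems the unmodified method solves.

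In this paper we answer this question for problems with participation constraints. We assume throughout that the true value function solves the MM functional equation, since otherwise the method already fails to deliver the value. There are three results.

Proposition 1 gives a necessary and sufficient condition for the method to be correct for all strictly positive initial weights. Whenever a party's multiplier is positive, the value function must have a partial derivative in that party's weight one period later. The result allows endogenous states, nonconcavities and any number of parties.

Proposition 2, the main result, turns the examples of MP into a theorem about primitives. It covers problems with linear or discrete payoffs, an interiority condition, and a finite exogenous Markov chain in which each state can repeat. For any number of parties, the method is correct for all strictly positive weights exactly when no first-best plan ever touches a constraint. In this class, therefore, the method is valid only when it is not needed. Moreover, apart from countably many values of the outside options, no rule for selecting multipliers helps once the constraints affect the value.

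Proposition 3 sharpens the conclusion for two parties, where the finite state may also be endogenous. Wrong solutions then arise from *every* initial condition that leads to a positive multiplier.

The main difficulty is that with three or more parties a linear problem need not have a piecewise linear value function. One therefore cannot simply argue that multipliers land on kinks. Abreu, Brooks and Sannikov (2020) find a related difference between two and three players in stochastic games. We show instead that correctness of the method *forces* the value function to be piecewise linear.

Section 2 sets up the problem and Section 3 contains the results. Section 4 discusses their assumptions, and Section 5 concludes. The appendix contains a three-party example and one remaining proof.

## 2 The Problem

There are parties $j=0,\dots,n$ with a common discount factor $\beta\in(0,1)$. In state $x\in X$, an action $a\in A(x)$ gives the payoff vector $u(x,a)\in\mathbb R^{n+1}$, where $u$ is bounded. The next state is drawn from a distribution $p(\cdot|x,a)$ with finite support. A *plan* assigns an action to every history of states. Only histories of positive probability are considered.

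Given an initial state $x$ and weights $\mu\ge0$, the problem is

$$\sup\ \mu\cdot U_0 \tag{1a}$$

$$\text{s.t.}\quad a_t\in A(x_t), \tag{1b}$$

$$U_t:=E_t\sum_{k=0}^\infty\beta^k u(x_{t+k},a_{t+k})\ \ge\ b(x_t)\quad\text{at every history}, \tag{1c}$$

where $b(x)$ is the vector of outside options. A plan satisfying (1b) and (1c) is *feasible*. We write $V\gg V'$ if every coordinate of $V$ is strictly larger, and $e_j$ for the $j$-th unit vector. The linear example of MP has one state, $u(a)=(y-a,a)$ and $\mu=(1,0)$.

Let $K(x)$ be the set of payoffs $U_0$ of feasible plans starting at $x$.

**A1.** Each $K(x)$ is nonempty and compact.

The value function $W(x,\mu)=\max\{\mu\cdot V:V\in K(x)\}$ is then defined and convex for all $\mu\in\mathbb R^{n+1}$. Its subdifferential $\partial W(x,\mu)$ is the convex hull of the optimal payoffs. In particular, $\partial W/\partial\mu^j$ exists at $(x,\mu)$ exactly when all optimal plans give party $j$ the same payoff. For this and the other standard facts of convex analysis used below, see Rockafellar (1970).

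The recursive Lagrangean is

$$L(a,\gamma;x,\mu)=(\mu+\gamma)\cdot u(x,a)-\gamma\cdot b(x)+\beta\sum_{x'}p(x'|x,a)\,W(x',\mu+\gamma).$$

It is maximized over $a\in A(x)$ and minimized over $\gamma\ge0$. The next assumption says that $W$ solves the MM functional equation.

**A2.** For all $x$ and $\mu\ge0$, $L(\cdot,\cdot\,;x,\mu)$ has a saddle point, and its value is $W(x,\mu)$.

A1 and A2 are maintained throughout. The saddle points are then the pairs $(a,\gamma)$ with

$$\sup_{a'}L(a',\gamma;x,\mu)\le W(x,\mu)\le\inf_{\gamma'\ge0}L(a,\gamma';x,\mu).\tag{2}$$

We call $\gamma\ge0$ a *multiplier* at $(x,\mu)$ if it satisfies the first inequality, and we call $a$ *admissible* if it satisfies the second.

An *MM-solution* from $(x_0,\mu_0)$ is a plan, together with vectors $\gamma_t$, such that at every history $(a_t,\gamma_t)$ is a saddle point at $(x_t,\mu_t)$ and $\mu_{t+1}=\mu_t+\gamma_t$. The method is *correct at* $(x_0,\mu_0)$ if every MM-solution from there is feasible and optimal. It is *valid* if it is correct at every $(x_0,\mu_0)$ with $\mu_0\gg0$. A *rule* selects one multiplier at each $(x,\mu)$.

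Two elementary facts will be used repeatedly. First, for every vector $\delta$,

$$L(a,\delta+\gamma;x,\mu)=L(a,\gamma;x,\mu+\delta)-\delta\cdot b(x).\tag{3}$$

Second, suppose that $V=u(x,a)+\beta\sum p(x'|x,a)V(x')$, where $V(x')\in\operatorname{co}K(x')$ and $V\ge b(x)$. Then for all $\gamma\ge0$,

$$\mu\cdot V\ \le\ \mu\cdot V+\gamma\cdot(V-b(x))\ \le\ L(a,\gamma;x,\mu).\tag{4}$$

The second inequality is an equality exactly when $V(x')\in\partial W(x',\mu+\gamma)$ for all successors $x'$.

The following lemma is the known necessity half of the theory (see MM, 2019). We record it in the form we need.

**Lemma 1.** *Let a plan with first action $a$ and payoff $U$ be optimal for $(x,\mu)$, and let $\gamma$ be any multiplier at $(x,\mu)$. Then $(a,\gamma)$ is a saddle point, $\gamma\cdot(U-b(x))=0$, and the continuation at each successor $x'$ is optimal for $(x',\mu+\gamma)$. The plan is also optimal for $(x,\mu+\gamma)$, and*

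$$W(x,\mu+\gamma)=W(x,\mu)+\gamma\cdot b(x).$$

*Proof.* Applying (4) to $U$ shows that $a$ is admissible. For the multiplier $\gamma$, the right side of (4) is at most $W(x,\mu)=\mu\cdot U$, so both inequalities are equalities. This proves the first three claims. For every $V\in K(x)$, (2) and (4) give $(\mu+\gamma)\cdot V\le W(x,\mu)+\gamma\cdot b(x)$, with equality at $U$. $\square$

Thus an optimal plan is an MM-solution however the multipliers are chosen, and it satisfies complementary slackness at every history.

Propositions 2 and 3 use two further assumptions.

**A3** (interiority). Each $K(x)$ contains some $V\gg b(x)$.

**A4** (persistence). $p(x|x,a)>0$ for all $x$ and $a$.

## 3 Characterizing the problems which the MM approach solves

We start with a general form of the observation of MP that the method does not link choices across periods.

**Lemma 2.** *Let the method be correct at $(x_0,\mu_0)$, and let an MM-solution from there have $\gamma^j_t>0$ at some history. Then at every later history which extends it, say of date $r>t$, all optimal plans for $(x_r,\mu_r)$ give party $j$ the same payoff. The same holds if attention is restricted throughout to MM-solutions which follow a given rule.*

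*Proof.* Replace the continuation at the later history by any optimal plan for $(x_r,\mu_r)$, choosing its multipliers by the rule if one is given. By Lemma 1 the result is again an MM-solution, so it is optimal. Applying Lemma 1 along the history up to date $t$ gives $U^j_t=b^j(x_t)$. But $U^j_t$ is strictly increasing in the payoff which the inserted plan gives to $j$. That payoff is therefore uniquely determined. $\square$

**Proposition 1.** *Under A1 and A2, the method is valid if and only if the following condition holds.*

> **(D)** *Whenever $(a,\gamma)$ is a saddle point at $(x,\mu)$ with $\mu\gg0$ and $\gamma^j>0$, the partial derivative $\partial W/\partial\mu^j$ exists at $(x',\mu+\gamma)$ for every $x'$ with $p(x'|x,a)>0$.*

*Proof.* By A2 every saddle point can be continued to an MM-solution. Hence Lemma 2 shows that (D) is necessary.

Now assume (D). Fix a saddle point $(a,\gamma)$ at $(x,\mu)$ with $\mu\gg0$, and put

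$$H=u(x,a)+\beta\sum_{x'}p(x'|x,a)\,\partial W(x',\mu+\gamma),$$

$$H_0=\{V\in H:\ V\ge b(x),\ \gamma\cdot(V-b(x))=0\}.$$

The set $H$ is compact and convex, and $H-b(x)$ is the subdifferential of $L(a,\cdot\,;x,\mu)$ at $\gamma$. Since $\gamma$ minimizes this function over the nonnegative orthant, $H_0$ is nonempty.

We first show that $H_0=H$. Let $V\in H_0$ and suppose that $V^j=b^j(x)$. Choose $0<\varepsilon<\mu^j$ and put

$$\tilde\mu=\mu-\varepsilon e_j,\qquad\tilde\gamma=\gamma+\varepsilon e_j.$$

By (3), $a$ maximizes $L(\cdot,\tilde\gamma;x,\tilde\mu)$. The vector $V-b(x)$ is a subgradient of $L(a,\cdot\,;x,\tilde\mu)$ at $\tilde\gamma$. It is nonnegative and orthogonal to $\tilde\gamma$, so $\tilde\gamma$ is a minimizer. Thus $(a,\tilde\gamma)$ is a saddle point at $(x,\tilde\mu)$, with $\tilde\gamma^j>0$ and $\tilde\mu+\tilde\gamma=\mu+\gamma$. By (D), the $j$-th coordinate is constant on $H$.

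This applies to every coordinate in which $V$ equals $b(x)$, including all those with $\gamma^j>0$. In the other coordinates the constraint remains slack near $V$. Hence $H_0$ is open in $H$. It is also closed, and $H$ is connected, so $H_0=H$.

Next take $V\in H$ and $\nu\ge0$. Applying (4) with a multiplier at $(x,\nu)$ gives $\nu\cdot V\le W(x,\nu)$. For $\nu=\mu$ and the multiplier $\gamma$, equality holds throughout. Since $\mu$ is interior to the orthant, $V$ is a subgradient of $W(x,\cdot)$ at $\mu$. We have shown that

$$u(x,a)+\beta\sum_{x'}p(x'|x,a)\,\partial W(x',\mu+\gamma)\ \subseteq\ \partial W(x,\mu).\tag{5}$$

Finally, consider an MM-solution with $\mu_0\gg0$. Choose any $V_T\in\partial W(x_T,\mu_T)$ at each history of date $T$. Backward induction on (5) gives

$$E_t\Big[\sum_{r=t}^{T-1}\beta^{r-t}u(x_r,a_r)+\beta^{T-t}V_T\Big]\in\partial W(x_t,\mu_t).$$

The $V_T$ are uniformly bounded, so letting $T\to\infty$ yields $U_t\in\partial W(x_t,\mu_t)$. Consequently $U_t\ge b(x_t)$ at every history, and $\mu_0\cdot U_0=W(x_0,\mu_0)$. $\square$

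We call $W$ *piecewise linear* if each $W(x,\cdot)$ is, on the nonnegative orthant, the maximum of finitely many linear functions.

**Lemma 3.** *Assume A1–A4, and let $W$ be piecewise linear. If the method is correct at $(x_0,\mu_0)$, then all multipliers along all MM-solutions from there are zero.*

*Proof.* Suppose that an MM-solution has $\gamma^j>0$ at a history with state and weights $(x,\mu)$. The multipliers at $(x,\mu)$ form a closed set. It is bounded, by (4) applied to the payoff in A3. Let $\gamma^*$ be a multiplier with the largest $j$-th coordinate, and put $\mu^*=\mu+\gamma^*$.

Use $\gamma^*$ at this history and continue with arbitrary saddle points. By A4, $(x,\mu^*)$ occurs one period later. By Lemma 2 all optimal plans for $(x,\mu^*)$ give party $j$ the same payoff, and by Lemma 1 this payoff is $b^j(x)$. Since $W$ is piecewise linear, for small $\varepsilon>0$,

$$W(x,\mu^*+\varepsilon e_j)=W(x,\mu^*)+\varepsilon b^j(x)=W(x,\mu)+(\gamma^*+\varepsilon e_j)\cdot b(x).$$

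Let $\gamma'$ be a multiplier at $(x,\mu^*+\varepsilon e_j)$. By (3) and the last display, $\gamma^*+\varepsilon e_j+\gamma'$ is a multiplier at $(x,\mu)$. This contradicts the choice of $\gamma^*$. $\square$

For the main result, let $X$ be finite and let $p(x'|x)$ be independent of the action. We identify each action with its payoff vector, so that $A(x)\subset\mathbb R^{n+1}$, and consider two cases.

* *Linear payoffs:* every $A(x)$ is a polytope. We write $B(x)$ for its set of vertices. This covers linear utilities on a polytope of actions, and lotteries over finitely many actions.
* *Discrete payoffs:* every $A(x)$ is compact, and the set $B(x)$ of its points which maximize $\nu\cdot a$ for some $\nu\gg0$ is finite. This covers finite action sets and the nonconcave example of MP.

In both cases the feasible plans form a compact set in the product topology, so A3 implies A1. With linear payoffs A3 also implies A2. Indeed, $K(x)$ is the intersection of the compact convex set $A(x)+\beta\sum p(x'|x)K(x')$ with $\{V\ge b(x)\}$. The Kuhn–Tucker theorem then supplies a multiplier, and (4) supplies an admissible action.

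A *first-best plan* maximizes $\mu\cdot U_0$, for some initial state and some $\mu\gg0$, when (1c) is ignored. The constraints *lower the value* at $(x,\mu)$ if deleting (1c) raises the value of (1).

We also need a set of exceptional outside options. Consider a finite system

$$V_i=u(x_i,a_i)+\beta\sum_{x'}p(x'|x_i,a_i)\,V_{\sigma(i,x')},\qquad i=1,\dots,m,\tag{6}$$

where $a_i\in B(x_i)$ and $\sigma$ takes values in $\{1,\dots,m\}$. There are countably many such systems. Each has a unique solution, because $\beta<1$. Let $C$ be the countable set of all coordinates of these solutions. It does not depend on $b$.

**Proposition 2.** *Let the state be a finite exogenous Markov chain, let payoffs be linear or discrete, and assume A2–A4. The number of parties is arbitrary.*

*(a) The method is valid if and only if every first-best plan satisfies $U_t\gg b(x_t)$ at every history.*

*(b) Suppose that no $b^j(x)$ belongs to $C$ and that the constraints lower the value somewhere. Then for every rule there is an MM-solution which follows the rule, starts from strictly positive weights, and is infeasible or suboptimal.*

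*Proof.* In Steps 1–3 we assume the following.

> **(H)** There is a rule such that every MM-solution which follows it and starts from strictly positive weights is optimal.

We define a finite set $D$ of nonzero vectors. With discrete payoffs, $D$ consists of the differences between distinct points of the same $B(x)$. With linear payoffs, take any face $\Phi$ of any $A(x)$ and any set $T$ of parties. Consider the subspace of directions parallel to $\Phi$ whose coordinates in $T$ vanish. From each such subspace that is not $\{0\}$, we put one nonzero vector in $D$.

Call $\mu\gg0$ *regular* if $\mu\cdot d\ne0$ for all $d\in D$. The regular weights form finitely many open convex cells, whose union is dense in the orthant.

*Step 1: for regular $\mu_0$ the optimal plan is unique.* Because the state is exogenous, the rule determines $\gamma_t$ and $\mu_t$ at every history, whatever the plan. Take two optimal plans and a history of date $t$. Let $a$ and $\tilde a$ be their actions there, and put

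$$T=\{j:\mu^j_{t+1}>\mu^j_0\}.$$

Let $j\in T$. The two plans give $j$ the same continuation payoff at this history. This follows from Lemma 1 if $\gamma^j_t>0$, and otherwise from Lemmas 1 and 2. By the same lemmas they give $j$ the same payoff at each successor. Hence $a^j=\tilde a^j$.

Both actions maximize $\mu_{t+1}\cdot a$ over $A(x_t)$. If they differ, some $d\in D$ vanishes on $T$ and is orthogonal to $\mu_{t+1}$. In the discrete case take $d=a-\tilde a$. In the linear case take the vector chosen for $T$ and the face of maximizers. Since $\mu_{t+1}$ and $\mu_0$ agree outside $T$, we get $\mu_0\cdot d=0$, contrary to regularity.

The optimal plan for $(x_t,\mu_t)$ is then also unique at every history. Otherwise we could insert a second one there, and by Lemma 1 and (H) obtain a second optimal plan for $(x_0,\mu_0)$.

*Step 2: this plan uses only actions in $B(x_t)$.* With discrete payoffs this follows from Lemma 1, so let payoffs be linear. Suppose that at some history, with state $x$ and continuation payoff $U$, the action $a$ is not a vertex. Then $a\pm d\in A(x)$ for some $d\ne0$, and $\mu_{t+1}\cdot d=0$.

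Suppose first that $d^k=0$ whenever $U^k=b^k(x)$. Then $\gamma_t\cdot d=0$, so $\mu_t\cdot d=0$. Adding a small multiple of $d$ to the current action gives a second optimal plan for $(x,\mu_t)$, contrary to Step 1. Changing the sign of $d$ if necessary, we may therefore assume that for some $k$,

$$U^k=b^k(x)\quad\text{and}\quad d^k<0.$$

Other binding constraints may block movement along $d$, so we pass to a nearby point where none binds. The set $K(x)$ is convex, and $U$ is Pareto optimal in it. By A3 there are points of $K(x)$ strictly above $b(x)$ which converge to $U$. Replace each by a Pareto optimal point which weakly dominates it. The new points still converge to $U$, because each of their limit points weakly dominates $U$.

We now use the theorem of Arrow, Barankin and Blackwell (1953). It says that in a compact convex subset of $\mathbb R^{n+1}$, the maximizers of linear functions with strictly positive coefficients are dense among the Pareto optimal points. We obtain plans $\pi_m$, optimal for weights $\nu_m\gg0$, whose payoffs are strictly above $b(x)$ and converge to $U$. Every limit point of these plans is optimal for $(x,\mu_t)$. By Step 1 their first actions $c_m$ therefore converge to $a$.

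Each inequality defining the polytope $A(x)$ either holds with equality at $a$ and is unaffected by $d$, or is slack at both points $a\pm d/2$. Hence $c_m\pm d/2\in A(x)$ for large $m$. Fixing a large $m$, we have a plan $\pi$, optimal for some $(x,\nu)$ with $\nu\gg0$, whose first action $c$ and payoff $V$ satisfy

$$c\pm d/2\in A(x),\qquad V\gg b(x),\qquad V^k+d^k/2<b^k(x).\tag{7}$$

By Lemma 1 the only multiplier at $(x,\nu)$ is zero. So $c$ maximizes $\nu\cdot a$ over $A(x)$, which gives $\nu\cdot d=0$. Moreover, the continuation of $\pi$ when $x$ repeats is optimal for $(x,\nu)$. Replace this continuation by a convex combination of itself and $\pi$, with a small positive weight on $\pi$. The modified plan, which we still call $\pi$, is optimal and satisfies (7). Its continuation payoff $V'$ when $x$ repeats now satisfies $V'\gg b(x)$.

Let $\theta$ be the largest number with $V+\theta d\ge b(x)$. By (7), $0<\theta<1/2$. Changing the first action of $\pi$ to $c+\theta d$ gives a plan $\pi^*$ which is optimal for $(x,\nu)$ and gives some party $l$ exactly $b^l(x)$.

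Now follow $\pi^*$, except that if $x$ repeats at date 1, start $\pi^*$ afresh. By Lemma 1 this is an MM-solution from $(x,\nu)$ which follows the rule. By A4 it gives party $l$

$$b^l(x)+\beta p(x|x)\big(b^l(x)-V'^{\,l}\big)<b^l(x).$$

This contradicts (H).

*Step 3: $W$ is piecewise linear.* On each cell of regular weights the optimal plan is unique, and hence continuous in the weights by compactness. By Step 2 its action at each history lies in a finite set. The cell is connected, so the plan is constant on it. Thus the convex function $W(x,\cdot)$ is linear on each of finitely many cells with dense union, and is piecewise linear.

*Step 4: proof of (a).* If the method is valid, then (H) holds. By Step 3 and Lemma 3, zero is the only multiplier at every $(x,\mu)$ with $\mu\gg0$. Therefore

$$W(x,\mu)=\max_{a\in A(x)}\mu\cdot a+\beta\sum_{x'}p(x'|x)W(x',\mu),$$

so $W$ is the first-best value function.

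Suppose that an optimal payoff $U$ for $(x,\mu)$ had $U^j=b^j(x)$. For $0<\varepsilon<\mu^j$ and every $a$, (3) would give

$$L(a,\varepsilon e_j;x,\mu-\varepsilon e_j)\le W(x,\mu)-\varepsilon b^j(x)=(\mu-\varepsilon e_j)\cdot U\le W(x,\mu-\varepsilon e_j).$$

Then $\varepsilon e_j$ would be a nonzero multiplier, which is impossible. Hence every element of $\partial W(x,\mu)$ is strictly above $b(x)$. Each continuation payoff of a first-best plan for $\mu$ is a subgradient of the first-best value function at $(x_t,\mu)$. It is therefore strictly above $b(x_t)$.

Conversely, suppose that first-best plans satisfy all constraints strictly. They are then optimal, so by Lemma 1 all multipliers at strictly positive weights vanish. Condition (D) holds vacuously, and the method is valid.

*Step 5: proof of (b).* Suppose that (H) holds. By continuity, the constraints lower the value at some regular $\mu_0$. Along the optimal plan the rule must select a positive multiplier somewhere, since otherwise every action would maximize $\mu_0\cdot a$. Hence $U^j_t=b^j(x_t)$ for some party and some history.

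By Step 1 each $U_t$ is the gradient of $W(x_t,\cdot)$ at $\mu_t$. By Step 3 only finitely many pairs $(x_t,U_t)$ occur. Choose one history for each pair. By Step 2 the equations $U_t=a_t+\beta E_tU_{t+1}$ at these histories form a system of the type (6). So $b^j(x_t)\in C$, contrary to assumption. $\square$

With two parties we can treat each initial condition separately, including those with a zero weight, and the state may be endogenous. We return to the notation of Section 2. Call the problem *finitely generated* if $X$ is finite and each $A(x)$ has a finite subset $B(x)$ with the following property. For each action, some lottery over $B(x)$ has the same transition probabilities and weakly higher expected payoffs for all parties. Both examples of MP have this property. The set $C$ is again defined by (6).

**Proposition 3.** *Consider a finitely generated problem with two parties which satisfies A1–A4. Fix any $x_0$ and $\mu_0\ge0$.*

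*(a) If some MM-solution from $(x_0,\mu_0)$ has a nonzero multiplier, then the method is not correct at $(x_0,\mu_0)$. If the state is exogenous, this is the case whenever the constraints lower the value at $(x_0,\mu_0)$.*

*(b) Suppose in addition that each $A(x)$ is either $B(x)$ or the set of lotteries over $B(x)$, and that no $b^j(x)$ belongs to $C$. Fix a rule. If an MM-solution from $(x_0,\mu_0)$ which follows the rule has a nonzero multiplier, then some MM-solution from there which follows the rule is infeasible or suboptimal.*

*Proof.* We prove (a) here and (b) in the appendix. By Lemma 3, the first statement follows if $W$ is piecewise linear. The argument for this is in the spirit of Abreu, Brooks and Sannikov (2020).

Let all the functions $W(x,\cdot)$ be differentiable at $\mu\gg0$, with gradients $U(x)$. Such weights are dense. Each state falls into one of two cases.

If $U^j(x)=b^j(x)$ for some $j$, then $U(x)$ is the unique Pareto optimal point of $K(x)$ with this $j$-th coordinate. Uniqueness holds because there are only two parties. This case leaves at most two possibilities for $U(x)$, independently of $\mu$.

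Otherwise $U(x)\gg b(x)$. For all $\nu$ near $\mu$ the optimal payoffs are then strictly above $b(x)$, so the multiplier is zero and

$$W(x,\nu)=\max_{a\in B(x)}L(a,0;x,\nu).$$

Let $a$ attain the maximum at $\mu$. The function $W(x,\cdot)-L(a,0;x,\cdot)$ has a local minimum at $\mu$, and so

$$U(x)=u(x,a)+\beta\sum_{x'}p(x'|x,a)U(x').$$

The vector $(U(x))_{x\in X}$ thus solves one of finitely many linear systems, each of which has a unique solution. Only finitely many gradients occur on a dense set of weights, so $W$ is piecewise linear.

Finally, let the state be exogenous. If all multipliers along an optimal plan vanish, each of its actions maximizes $\mu_0\cdot u(x_t,a)$. The constraints then do not lower the value. $\square$

## 4 Discussion

### 4.1 Which kinks cause wrong solutions?

A convex function is differentiable almost everywhere, so one might hope that kinks of $W$ are rarely visited. But next period's weights are chosen by minimizing a convex function, and minimizers are drawn to kinks. In the linear example of MP the multiplier moves the weights from $(1,0)$ to $(1,1)$, exactly where the agent's optimal payoffs fill an interval.

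Proposition 1 shows that only kinks of this kind matter for validity: those which are reached through a positive multiplier and concern the party whose multiplier it is. A flat piece of the frontier is harmless if it is never reached in this way. Neither strict concavity nor full differentiability is required.

The proposition also bears on the question of ex-post checks raised by MP. If (D) holds at all strictly positive weights, no path starting from such weights needs to be checked for feasibility or optimality. This includes the constraints whose multipliers are zero along the path. As the proof shows, a constraint which binds with a zero multiplier has a positive multiplier at slightly different weights, and (D) applies there.

### 4.2 The role of persistence and of the number of parties

Assumption A4 cannot be dropped from Propositions 2 and 3. Suppose that in the initial state payoffs are $(-a,a)$ with $a\in[0,1]$, and outside options are $(-2,1/2)$. The next state is absorbing, with zero payoffs and outside options $(-1,-1)$. The constraints lower the value whenever $\mu^0>\mu^1$. Yet $W$ is identically zero in the absorbing state, so (D) holds and the method is valid. The saddle point condition can resolve a tie in the period in which the constraint binds. Persistence makes the tie return a period later, when the promise is no longer recorded.

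The restriction to two parties in Proposition 3(a) cannot be dropped either. The appendix gives a linear problem with three parties and i.i.d. shocks in which, from one initial condition, the constraints lower the value and the method is nevertheless correct. By Lemma 3 its value function is not piecewise linear. By Proposition 2 the method must fail in that problem from other initial weights.

## 5 Conclusion

We have given a necessary and sufficient condition for the validity of the recursive saddle point method in problems with participation constraints. Under linear or discrete payoffs, persistent finite exogenous shocks and interiority, the method is valid only if the constraints can be deleted. The failure found by MP is thus a property of this entire class.

The results have limits. We show that some MM-solution is infeasible or suboptimal, not that both kinds of error always occur. With three or more parties we prove failure from some initial weights, but we do not measure how large the set of such weights is. Whether Proposition 2 extends to endogenous states with three or more parties remains open.

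## 7 Appendix

**A linear example with three parties.** There are a principal, party 0, and two agents, parties 1 and 2. Let $\beta=1/4$. The state is i.i.d. and equals 1 or 2 with equal probability. In state $i$ the planner chooses the following instruments, each in $[0,1]$, and their effects add up.

* A trade $\theta$ gives $2\theta$ to agent $i$, $-\theta$ to the other agent and $-\theta$ to the principal.
* A gift $z^k$, for $k=1,2$, gives $z^k$ to agent $k$ and $-2z^k$ to the principal.
* A levy $y$ gives $-y$ to each agent and $y$ to the principal.

The agents' outside options are zero. The principal's is $-10$ and never binds. Permanent gifts to both agents verify A3, so A1–A4 hold. Let $\mu_0=(1,0,0)$.

The three payoffs never sum to a positive number. Hence no feasible plan gives the principal more than zero, and the plan which sets all instruments to zero is optimal. Without the constraints the principal would use the levy, so the constraints lower the value.

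We claim that whenever the zero plan is optimal for $(x,\mu)$ with $\mu^0>0$, it is the only optimal plan. Suppose there is another one. Multiplying it by a small positive number preserves optimality and leaves room below the upper bounds for the following changes.

Suppose that the plan makes a gift $z>0$ to agent $i$ at some history. If the current state is not $i$, replace the gift by one of size $2z/\beta$ next period, paid only in state $i$. This leaves the initial payoffs unchanged and lowers neither agent's continuation payoff. So we may assume that the state is $i$.

Now replace the gift $z$ by an additional trade $z/2$ and an additional gift $z/2$ to the other agent. Neither agent is affected, and the principal saves $z/2$. This contradicts optimality, so the plan makes no gifts.

Let $\Theta$ be the supremum of its trades. At a history with trade $\theta$, the agent who loses from the trade has a continuation payoff of at most

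$$-\theta+\frac{2\beta}{1-\beta}\Theta=-\theta+\tfrac23\Theta.$$

Feasibility gives $\Theta\le\frac23\Theta$, so $\Theta=0$. It then forces all levies to vanish as well. This proves the claim.

In a linear problem every admissible action is the first action of an optimal plan. To see this, note that the set $H_0$ in the proof of Proposition 1 is nonempty for every $\mu\ge0$. Since the sets $K(x')$ are convex, each element of $H_0$ is the payoff of a feasible plan beginning with that action. Equality in (4) shows that this plan is optimal.

By Lemma 1 the zero plan is optimal at every $(x_t,\mu_t)$ reached by an MM-solution from $\mu_0$, and $\mu^0_t\ge1$. By the claim, only the zero action is admissible there. The method is therefore correct at $(x_0,\mu_0)$ for either initial state.

**Proof of Proposition 3(b).** Suppose that all MM-solutions from $(x_0,\mu_0)$ which follow the rule are optimal. Suppose also that one of them has $\gamma^j>0$ at a history with state and weights $(x,\mu)$. By Lemma 1 its continuation payoff $U$ there satisfies $U^j=b^j(x)$ and is optimal for $(x,\mu+\gamma)$. By A3, $U$ does not maximize party $j$'s payoff over $K(x)$. Hence the other party's weight is positive too, and all later weights are strictly positive.

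At every later history, Lemma 2 fixes party $j$'s optimal payoff. With two parties and positive weights, this fixes the entire optimal payoff vector, which is therefore a gradient of $W$. Since $W$ is piecewise linear, the set $\mathcal V$ of pairs of a state and a continuation payoff occurring at these histories is finite. By A4 it contains $(x,U)$.

Take such a history, with state $s$, action $a$, payoff $V$ and next weights $\nu$. Then

$$V=u(s,a)+\beta\sum_{s'}p(s'|s,a)V(s'),\qquad (s',V(s'))\in\mathcal V.$$

We show that this equation also holds with an action in $B(s)$. Suppose that $a$ is a lottery, and let $V_k$ be the right side evaluated at an action $a_k$ in its support. Each $a_k$ maximizes the Lagrangean, so $\nu\cdot V_k=\nu\cdot V$.

If the $V_k$ were not all equal to $V$, small changes of the lottery would move $V$ in either direction along the line orthogonal to $\nu$. By A3 at most one constraint binds at the Pareto optimal point $V$, so one of these directions is feasible. By Lemma 1, $V$ is optimal for $(s,\nu)$, so we would obtain a second optimal payoff there. This is impossible, because by A4 the pair $(s,\nu)$ occurs one period later. Hence every $V_k$ equals $V$.

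Choosing one history for each element of $\mathcal V$ now gives a system of the type (6). Its solution has $b^j(x)$ as a coordinate. Thus $b^j(x)\in C$, contrary to assumption. $\square$
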